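# The Price of Static Aggregation in Differentially Private Kalman Filtering and LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage architecture of Degue and Le Ny multiplies the signals of $n$ agents by a constant matrix, adds Gaussian noise, and applies a Kalman filter. We ask how much steady-state accuracy is lost because the first stage has no memory, compared with the best stable linear time-invariant first stage. Consider detectable time-invariant agents with state dimension at most $m$, one measurement each, and a scalar published estimate. We show that static aggregation multiplies the mean square error due to privacy by at most $(2m-1)(1+\ln n)$. This holds at every privacy level and allows unstable agents. For each fixed odd $m\ge3$, there are populations for which the factor is at least $(m-1-o(1))\ln n$. A logarithmic loss already occurs for $m=2$, whereas for $m=1$ the factor never exceeds $\pi$. With additional dimension-dependent factors, the upper bounds extend to vector signals and to steady-state LQG control.

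## I. Introduction

Monitoring a road network, a power grid or an epidemic requires publishing statistics of many sensitive signals in real time. Differential privacy [2] limits what these statistics reveal about any one participant, at the cost of added noise. The resulting loss of accuracy depends strongly on how the signals are processed before the noise is added.

Le Ny and Pappas [3] studied Kalman filters with noise added to the inputs or to the output, and input perturbation has also been analyzed for linear quadratic control [4]. Mechanisms that place the noise between two dynamic filters were developed for event streams in [3], [5]. Degue and Le Ny [1] proposed a two-stage architecture for populations of linear Gaussian agents. Their first stage is a constant matrix, which can be optimized by a semidefinite program (SDP). More recently, Jadidi, Le Ny and Gao [6] formulated the joint design of a finite impulse response first stage and a Kalman filter, for one scalar signal, as a bilinear problem.

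These works leave open what is given up in exchange for the SDP. A static first stage cannot apply a different filter to each agent, so in general it cannot even implement output perturbation. One might therefore expect it to be little better than input perturbation when all agents have different dynamics. The only general guarantee we know of is the elementary factor $n$ recalled in Section II-C, which input perturbation already achieves.

Section II states the problem. Section III shows that, for agents and outputs of bounded dimension, the loss is at most logarithmic in $n$. The bound involves only dimensions, and no stability margin, signal-to-noise ratio or privacy parameter. For scalar signals and fixed $m\ge2$, it is attained up to an absolute constant as $n\to\infty$. Section IV transfers the upper bound to LQG control.

The main new step is Lemma 3, which brings in the low order of an agent even when the competing mechanism has arbitrarily high order. We combine it with classical facts on Hankel matrices [8] and an inequality of Kulikov [9]. The lower bound applies the nuclear norm argument used for matrix mechanisms by Li and Miklau [7] to a family of nearly all-pass filters.

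We close with notation. Transfer functions are written in the unit delay $\lambda$ and have real coefficients, so stable ones are analytic on the closed unit disk. The symbol $\int$, with no domain or measure, is the mean over the unit circle. The real Hilbert space $\mathcal H^2$ consists of the series $F=\sum_{k\ge0}F_k\lambda^k$ with $\|F\|^2:=\sum_k\|F_k\|_F^2<\infty$. The orthogonal projection onto it is $P_+$, and $\mathcal H^\infty$ is its subspace of bounded functions. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum of the largest singular value on the circle, a bar for entrywise conjugation, and $^*$ for the conjugate transpose. The Bergman norm of a vector function $h$ is given by

$$\|h\|_A^2:=\sum_{k\ge0}\frac{|h_k|^2}{k+1}=\frac1\pi\int_{|w|<1}|h(w)|^2\,d\mathrm{Area}(w).$$

## II. Problem Statement

### A. Steady-State Estimation for a Population of Agents

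We use the time-invariant model of [1]. For $1\le i\le n$,

$$x_{i,t+1}=A_ix_{i,t}+B_iu_t+w_{i,t},\qquad y_{i,t}=C_ix_{i,t}+v_{i,t},$$

with $x_{i,t}\in\mathbb R^{m_i}$, $y_{i,t}\in\mathbb R^{p_i}$ and $p=\sum_ip_i$. The initial states and noises are independent and Gaussian. The noises are white, with zero mean and covariances $W_i\succ0$ and $V_i\succ0$. Each pair $(A_i,C_i)$ is detectable. Until Section IV we take $u=0$, and the goal is to estimate $z_t=\sum_iL_ix_{i,t}\in\mathbb R^r$ causally. Let $E_0$ be the optimal steady-state mean square error (MSE) without a privacy constraint.

Let $\bar\Sigma_i$ be the steady-state prediction error covariance of agent $i$, and set

$$\Xi_i=C_i\bar\Sigma_iC_i^T+V_i,\qquad K_i^f=\bar\Sigma_iC_i^T\Xi_i^{-1},\qquad \mathcal A_i=(I-K_i^fC_i)A_i.$$

The matrix $\mathcal A_i$ is stable [10]. The Kalman estimate of $L_ix_i$ is $K_iy_i$ and the normalized innovation is $\Psi_iy_i$, where

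$$K_i=L_i(I-\lambda\mathcal A_i)^{-1}K_i^f,\qquad \Psi_i=\Xi_i^{-1/2}\big(I-\lambda C_iA_i(I-\lambda\mathcal A_i)^{-1}K_i^f\big).\tag{1}$$

With $d_i=\det(I-\lambda\mathcal A_i)$, the products $d_iK_i$ and $d_i\Psi_i$ are polynomials of degree at most $m_i-1$ and $m_i$, respectively.

### B. Static and Dynamic Two-Stage Mechanisms

Two measurement signals are adjacent if they differ for only one agent $i$, by at most $\rho_i>0$ in $\ell_2$ norm. Call a first stage $G=[G_1\ \cdots\ G_n]$ *admissible* if it is a stable rational matrix with $\rho_i\|G_i\|_\infty\le1$ for all $i$. Its order and its number of outputs are unrestricted. Let

$$s=\sum_iG_iy_i+\kappa\zeta,$$

where $\zeta$ is standard white Gaussian noise. An admissible first stage has sensitivity at most one. Hence $s$ is $(\epsilon,\delta)$-differentially private when $\kappa$ is the constant $\kappa_{\delta,\epsilon}$ of [1], [3]. Our results hold for every $\kappa>0$. The performance of $G$ is

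$$E(G)=\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\mathbb E\big|z_t-\mathbb E[z_t\mid s_{0:t}]\big|^2.$$

Let $E_{\rm dy}(\kappa)$ be the infimum of $E(G)$ over admissible $G$, and let $E_{\rm st}(\kappa)$ be the infimum over admissible constant matrices $G=D$. The latter is the quantity minimized by the stationary SDP of [1, Sec. III-C]. We compare the errors due to privacy,

$$\Delta_{\rm dy}=E_{\rm dy}-E_0,\qquad\Delta_{\rm st}=E_{\rm st}-E_0,$$

which satisfy $0\le\Delta_{\rm dy}\le\Delta_{\rm st}$.

### C. A First Bound: Input Perturbation

The next lemma expresses both quantities through stable transfer functions, even when the agents are unstable.

**Lemma 1.** *We have*

$$\Delta_{\rm dy}(\kappa)=\inf\Big\{\sum_i\|X_i\|^2+\kappa^2\|F\|^2:\ FG_i=K_i+X_i\Psi_i,\ 1\le i\le n\Big\},\tag{2}$$

*where $G$ is admissible and $F,X_i\in\mathcal H^2$. The same formula with constant $G$ gives $\Delta_{\rm st}(\kappa)$. Neither infimum changes if $F$ is required to be stable and rational.*

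*Proof.* Call $G$ *regular* if the cascade of the agents with a minimal realization of $G$ is detectable. For $0<\eta<1$, stack $\sqrt{1-\eta}\,G$ on top of $\sqrt\eta\,\mathrm{diag}(I_{p_i}/\rho_i)$. The result $G^\eta$ is admissible and regular, and it is constant if $G$ is. Apply the optimal estimator for $G$ to the first block of the new signal, divided by $\sqrt{1-\eta}$. Only the error caused by $\zeta$ changes, so $E(G^\eta)\le E(G)/(1-\eta)$. Both infima can therefore be restricted to regular $G$.

For regular $G$, since $W_i\succ0$ and $\kappa>0$, the Kalman filter converges to a stable rational filter with steady-state MSE $E(G)$, independently of the initial distribution [10]. We may thus assume $x_{i,0}\sim\mathcal N(0,\bar\Sigma_i)$. Then $K_iy_i$ is the exact conditional mean of $L_ix_i$, and $\nu_i=\Psi_iy_i$ is standard white noise.

For any admissible $G$ and causal time-invariant $F$, define the power series $X_i=(FG_i-K_i)\Psi_i^{-1}$. This is possible because $\Psi_i(0)$ is invertible. Then

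$$z-Fs=\Big(z-\sum_iK_iy_i\Big)-\sum_iX_i\nu_i-\kappa F\zeta.$$

These terms are orthogonal at each time, so the MSE increases to $E_0+\sum_i\|X_i\|^2+\kappa^2\|F\|^2$. This limit is at least $E(G)$. It equals $E(G)$ when $G$ is regular and $F$ is the steady-state Kalman filter. ∎

Given $(F,G)$, the choice $D=\mathrm{diag}(I_{p_i}/\rho_i)$ and $\tilde F=[\rho_1FG_1\ \cdots\ \rho_nFG_n]$ leaves each $X_i$ unchanged and satisfies $\|\tilde F\|^2\le n\|F\|^2$. Thus input perturbation gives $\Delta_{\rm st}\le n\,\Delta_{\rm dy}$.

## III. Static Aggregation for Kalman Filtering

### A. An Example with Delays

Suppose that $\rho_i=1$ and that we wish to implement exactly the filters $\lambda^{i-1}$, $1\le i\le m$. A dynamic first stage does so with $F=1$. A static one must factor the $m\times m$ identity matrix of impulse responses, with $\|D\|_F^2\le m$. The nuclear norm (sum of singular values) of a product is at most the product of the Frobenius norms. Hence $m\le\sqrt m\,\|F\|$, and the noise variance is multiplied by at least $m$.

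The loss comes from filters that have equal magnitudes and different phases. We now show that an agent's order limits this effect.

### B. Conversion of a Dynamic Mechanism into a Static One

#### 1) An Inequality for One Agent

**Definition 1.** A row-valued function $\Phi$ on the circle, with real Fourier coefficients, is a *symbol of order $N$* if $|\Phi|\le1$ almost everywhere and, for some monic polynomial $\chi$ of degree at most $N$, all Fourier coefficients of $\chi\Phi$ with index $\le0$ vanish.

The following lemma collects classical facts; see [8].

**Lemma 2.** *If $\Phi$ is a symbol of order $N$ and $h\in\mathcal H^2$ is a row of the same length, then $|\int\Phi h^T|\le\sqrt N\|h\|_A$. If $N=1$ and $\Phi$ is scalar, then also $|\int\Phi h|\le\sup_{-1<a<1}(1-a^2)|h(a)|$.*

*Proof.* Let $\phi_k$ be the coefficient of $\lambda^{-k}$ in $\Phi$. The Hankel matrix with rows $(\phi_j,\phi_{j+1},\ldots)$, $j\ge0$, represents the bilinear form $(a,b)\mapsto\int a\Phi b^T$ on $\mathcal H^2$, with $a$ scalar. Its operator norm is therefore at most one. The recurrence $\sum_l\chi_l\phi_{k+l}=0$, valid for $k\ge0$, shows that its rank is at most $N$. Hence its squared Frobenius norm $\sum_{k\ge0}(k+1)|\phi_k|^2$ is at most $N$. The first claim follows by applying the Cauchy–Schwarz inequality to $\int\Phi h^T=\sum_{k\ge0}\phi_kh_k^T$.

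In the second case, $\phi_k=ca^k$ with $c$ real and $-1<a<1$. The Hankel matrix has norm $|c|/(1-a^2)\le1$, and $\int\Phi h=c\,h(a)$. ∎

Define

$$N_i=m_ip_i(p_i+1)-p_i,$$

which equals $2m_i-1$ for a scalar measurement. In the next lemma, the order of the symbol does not depend on the orders of $f$, $g$ or $X$.

**Lemma 3.** *Let $K$ be a row of $K_i$ and let $\Psi=\Psi_i$. Suppose that $fg=K+X\Psi$, where $f\in\mathcal H^\infty$ is scalar, $g\in\mathcal H^\infty$ is a row with $\|g\|_\infty\le1$, and $X\in\mathcal H^2$. Then for every row $e\in\mathcal H^2$ of length $p_i$, there is a symbol $\Phi$ of order $N_i$ such that*

$$\langle K,e\rangle\le\int\Phi\,(fe)^T+\tfrac12\|X\|^2+\tfrac12\|P_+(e\Psi^*)\|^2.\tag{3}$$

*Proof.* Write $m=m_i$ and $d=d_i$. On the circle, define

$$H=fg,\qquad Z=P_+(e\Psi^*),\qquad M=\Psi^*\Psi,\qquad R=K+(e\Psi^*-Z)\Psi.$$

Then

$$H+eM=R+(X+Z)\Psi.\tag{4}$$

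*Step 1: $R$ is rational of low degree.* The function $\bar d\,(e\Psi^*-Z)$ contains only negative powers of $\lambda$. It also equals $e(d\Psi)^*-\bar dZ$, which contains no power below $-m$. Therefore

$$|d|^2R=\bar d\,(dK)+\bar d\,(e\Psi^*-Z)\,(d\Psi)$$

is a trigonometric polynomial with powers in $[-m,m-1]$. Similarly, $|d|^2M$ has powers in $[-m,m]$.

*Step 2: a reflection that fixes $R$ and commutes with $M$.* Let $\ell\le p_i$ be the largest integer such that $R,RM,\ldots,RM^{\ell-1}$ are linearly independent at some point of the circle. Since these rows are rational, they are independent at all but finitely many points. We discard those points, and the finitely many points where $\Psi$ is singular.

Let $\mathcal R$ be the matrix with rows $|d|^{2j}RM^{j-1}$, $1\le j\le\ell$, and let $\mathcal G=\mathcal R\mathcal R^*$. Fix a point of the circle. Give $\mathbb C^{p_i}$ the real inner product $(x,y)=\mathrm{Re}\,xy^*$, and let $\mathcal S$ be the real span of the rows of $\mathcal R$.

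All numbers $RM^jR^*$ are real. Consequently $\mathcal G$ is real and $\mathcal S$ is orthogonal to $\mathrm i\mathcal S$. The row $RM^\ell$ lies in the complex row space of $\mathcal R$, and its coefficient vector $RM^\ell\mathcal R^*\mathcal G^{-1}$ is real. So $\mathcal S$ and $\mathrm i\mathcal S$ are both invariant under the self-adjoint map $x\mapsto xM$.

Let $\mathcal C$ be the orthogonal projection onto $\mathcal S$ minus the orthogonal projection onto $\mathrm i\mathcal S$. It is a real-linear self-adjoint contraction, it fixes $R$, and it commutes with $x\mapsto xM$. The two projections of $x$ are $\mathrm{Re}(x\mathcal R^*)\mathcal G^{-1}\mathcal R$ and $\mathrm i\,\mathrm{Im}(x\mathcal R^*)\mathcal G^{-1}\mathcal R$, so

$$\mathcal Cx=\bar x\Theta,\qquad\Theta=\mathcal R^T\mathcal G^{-1}\mathcal R,\qquad\|\Theta\|_\infty\le1.$$

For $p_i=1$, this is simply $\Theta=R/\bar R$. If $R$ vanishes identically, we take $\mathcal C=0$ and $\Theta=0$.

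*Step 3: a pointwise inequality.* Let $b(x,y)=(x-\mathcal Cx,\,yM^{-1})$. By Step 2, this form is symmetric and positive semidefinite, with $b(R,\cdot)=0$ and $b(x,x)\le2xM^{-1}x^*$. Using (4) and $\Psi M^{-1}\Psi^*=I$, we obtain

$$(H-\mathcal CH,e)=b(H,eM)\le\tfrac14\,b(H+eM,H+eM)\le\tfrac12|X+Z|^2.$$

Integrate over the circle. We have $\langle H,e\rangle=\langle K,e\rangle+\langle X,Z\rangle$ and $(\mathcal CH,e)=\mathrm{Re}\,g\bar\Theta(fe)^T$. The terms $\langle X,Z\rangle$ cancel, leaving (3) with $\Phi=g\bar\Theta$. This function has real Fourier coefficients and satisfies $|\Phi|\le1$.

*Step 4: the order of $\Phi$.* We may assume $\ell\ge1$. By Step 1, row $j$ of $\mathcal R$ has powers in $[-jm,jm-1]$. With $\Lambda=\mathrm{diag}(\lambda^m,\lambda^{2m},\ldots,\lambda^{\ell m})$, we can write $\mathcal R=\Lambda^{-1}U$ and $\bar{\mathcal R}=\lambda\Lambda^{-1}\tilde U$, where $U$ and $\tilde U$ are polynomial matrices. Then

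$$\bar\Theta=\lambda\,\tilde U^T(U\tilde U^T)^{-1}\tilde U,\qquad\det(U\tilde U^T)=\lambda^{N'}\det\mathcal G,$$

where $N'=m\ell(\ell+1)-\ell\le N_i$.

The function $\det\mathcal G$ is a nonzero real-valued trigonometric polynomial. Its degree $N''$ is at most $N'$, since $\det(U\tilde U^T)$ is a polynomial. Its $2N''$ zeros are symmetric with respect to the circle. Thus $\det(U\tilde U^T)$ has at most $(N'-N'')+N''=N'$ zeros in the open disk, counted with multiplicity.

Let $\chi$ be the monic polynomial with these zeros. The rational function $\chi\bar\Theta/\lambda$ has no poles in the open disk. It has none on the circle either, because it is bounded there. Hence $\chi\Phi/\lambda$ is bounded and analytic, as required. ∎

#### 2) Two Trace Estimates

Let $d\mathsf m=d\mathrm{Area}/(\pi(1-|w|^2)^2)$ be the hyperbolic measure on the disk. Kulikov [9, Theorem 3.1] proved that every scalar $f\in\mathcal H^2$ with $\|f\|=1$ satisfies

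$$\mathsf m\{w:(1-|w|^2)|f(w)|^2>t\}\le\max(1/t-1,\,0),\qquad t>0.\tag{5}$$

The next lemma is a consequence. Its case $\ell=1$ is Carleman's inequality [11].

**Lemma 4.** *If $f\in\mathcal H^2$ is scalar and $e_1,\ldots,e_\ell\in\mathcal H^2$ are orthonormal scalar functions, then*

$$\sum_{j=1}^\ell\|fe_j\|_A^2\le(1+\ln\ell)\|f\|^2.$$

*Proof.* Normalize $\|f\|=1$. The left side equals $\int_{|w|<1}uv\,d\mathsf m$, where $u=(1-|w|^2)|f|^2$ and $v=(1-|w|^2)\sum_j|e_j|^2$. Bessel's inequality, applied to the reproducing kernel at $w$, gives $v\le1$.

Let $o$ be the outer function with $|o|^2=\sum_j|e_j|^2$ on the circle, so that $\|o\|^2=\ell$. For any complex unit vector $c$, the inequality $|\sum_jc_je_j|\le|o|$ holds on the circle and therefore in the disk. Hence $v\le(1-|w|^2)|o|^2$.

By (5), the decreasing rearrangements of $u$ and $v$ are at most $1/(1+t)$ and $\min(1,\ell/(1+t))$, respectively. The Hardy–Littlewood rearrangement inequality bounds the integral by

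$$\int_0^{\ell-1}\frac{dt}{1+t}+\int_{\ell-1}^\infty\frac{\ell\,dt}{(1+t)^2}=\ln\ell+1.\qquad∎$$

For first-order agents only the real axis matters, and the logarithm disappears.

**Lemma 5.** *For every scalar $f\in\mathcal H^2$, there is an operator $\mathcal T\succeq0$ on scalar $\mathcal H^2$ such that $\mathrm{Tr}\,\mathcal T\le\pi\|f\|^2$ and*

$$(1-a^2)^2f(a)^2e(a)^2\le\langle\mathcal Te,e\rangle\qquad\text{for all }e\in\mathcal H^2,\ -1<a<1.$$

*Proof.* For $a=\tanh x$, let $\varphi_x=\sqrt{1-a^2}/(1-a\lambda)$. Then $\langle\varphi_x,\varphi_{x'}\rangle=\mathrm{sech}(x-x')$. In particular, $\varphi_x$ and its derivative in $x$ are orthonormal. Put $h(x)=\langle f,\varphi_x\rangle$ and $\psi_x=h(x)\varphi_x$, and define

$$\langle\mathcal Te,e\rangle=\frac12\int_{\mathbb R}\big(\langle\psi_x,e\rangle^2+\langle\psi_x',e\rangle^2\big)dx.$$

Its trace is $\int_{\mathbb R}(h^2+h'^2/2)\,dx$.

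The Fourier transform of $\mathrm{sech}$ is $\omega(\xi)=\pi\,\mathrm{sech}(\pi\xi/2)$, and $(1+\xi^2/2)\,\omega(\xi)\le\pi$. For a finite sum $f=\sum_jc_j\varphi_{x_j}$, with $\hat c(\xi)=\sum_jc_j\exp(-\mathrm i\xi x_j)$, this gives

$$\mathrm{Tr}\,\mathcal T=\frac1{2\pi}\int_{\mathbb R}\Big(1+\frac{\xi^2}2\Big)\omega^2|\hat c|^2d\xi\le\frac{\pi}{2\pi}\int_{\mathbb R}\omega|\hat c|^2d\xi=\pi\|f\|^2.$$

Such sums are dense in $\mathcal H^2$, so Fatou's lemma extends the bound to all $f$. Finally, apply the inequality $\sup b^2\le\frac12\int_{\mathbb R}(b^2+b'^2)\,dx$ to $b(x)=\langle\psi_x,e\rangle=(1-a^2)f(a)e(a)$. ∎

#### 3) Synthesis of the Aggregation Matrix

**Theorem 1.** *For the model of Section II, let $N=\max_iN_i$ and $\Gamma=rN(1+\ln p)$. Then, for every $\kappa>0$,*

$$\Delta_{\rm st}(\kappa)\le\Gamma\,\Delta_{\rm dy}(\kappa)\qquad\text{and}\qquad E_{\rm st}\big(\kappa/\sqrt\Gamma\big)\le E_{\rm dy}(\kappa).\tag{6}$$

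*In particular, if $r=1$, $p_i=1$ and $m_i\le m$ for all $i$, then (6) holds with $\Gamma=(2m-1)(1+\ln n)$. If $m_i=p_i=1$ for all $i$, then (6) also holds with $\Gamma=\pi r$.*

*Remark 1.* The first inequality implies $E_{\rm st}\le\Gamma E_{\rm dy}$. The second says that dividing the variance of the privacy noise by $\Gamma$ fully compensates for the lack of memory.

*Proof.* Take $(F,G,X)$ feasible in (2), with $F$ stable and rational. Both inequalities follow from Lemma 1 if we construct a feasible triple $(\tilde F,D,\tilde X)$ with $D$ constant and

$$\|\tilde X_i\|\le\|X_i\|\ \text{ for all }i,\qquad\|\tilde F\|^2\le\Gamma\|F\|^2.\tag{7}$$

Assume first that $r=1$. If $F=0$, take $\tilde F=0$, $D=0$ and $\tilde X=X$. Otherwise, spectral factorization gives a stable rational scalar $f$, with no zeros in the open disk, such that $|f|=|F|$ on the circle. The rows $g_i=\rho_iFG_i/f$ belong to $\mathcal H^\infty$ and satisfy

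$$\|g_i\|_\infty\le1,\qquad(f/\rho_i)\,g_i=K_i+X_i\Psi_i.$$

Define a bounded operator $\mathcal T\succeq0$ by $\langle\mathcal Te,e\rangle=N\|fe\|_A^2$. For the claim with $\Gamma=\pi r$, use the operator of Lemma 5 instead. In both cases $\mathcal T$ is the same for all agents, and we let it act entrywise on rows.

Apply Lemma 3 to $te$ with $t>0$, and bound the first term in (3) by Lemma 2. Dividing by $t$ and taking the infimum over $t$ yields

$$\langle K_i,e\rangle\le\rho_i^{-1}\|\mathcal T^{1/2}e\|+\|X_i\|\,\|P_+(e\Psi_i^*)\|\qquad\text{for all }e.\tag{8}$$

The right side is the support function of the set

$$\big\{\rho_i^{-1}\mathcal T^{1/2}Y-\tilde X\Psi_i:\ \|Y\|\le1,\ \|\tilde X\|\le\|X_i\|\big\},$$

which is convex and weakly compact. By the separation theorem, $K_i$ belongs to it. So there are rows $Y_i,\tilde X_i\in\mathcal H^2$ with $\|Y_i\|\le1$, $\|\tilde X_i\|\le\|X_i\|$ and

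$$\tilde H_i:=K_i+\tilde X_i\Psi_i=\rho_i^{-1}\mathcal T^{1/2}Y_i.$$

Let $\Pi$ be the orthogonal projection onto the span of the entries of all the $\tilde H_i$. Its rank is at most $p$. If $\Pi=0$, take $\tilde F=0$ and $D=0$. Otherwise, choose an orthonormal basis $b_1,\ldots,b_q$ of the orthogonal complement of $\ker(\Pi\mathcal T^{1/2})$, and set

$$\tilde F=\big[\Pi\mathcal T^{1/2}b_1\ \cdots\ \Pi\mathcal T^{1/2}b_q\big],\qquad(D_i)_{lj}=\rho_i^{-1}\langle(Y_i)_j,b_l\rangle,$$

where $(Y_i)_j$ is the $j$th entry of $Y_i$. Then $\tilde FD_i=\Pi\tilde H_i=\tilde H_i$, and Bessel's inequality gives $\rho_i\|D_i\|_F\le1$. Moreover,

$$\|\tilde F\|^2=\mathrm{Tr}(\Pi\mathcal T\Pi)\le\Gamma\|f\|^2=\Gamma\|F\|^2,$$

by Lemma 4 or Lemma 5. This proves (7) for $r=1$.

For general $r$, apply the construction to each row of $F$, obtaining pairs $(\tilde F^{(k)},D^{(k)})$. Let $D$ stack the matrices $D^{(k)}/\sqrt r$, and let $\tilde F=\sqrt r\,\mathrm{diag}(\tilde F^{(1)},\ldots,\tilde F^{(r)})$. Then $D$ is admissible, and (7) holds with the additional factor $r$. ∎

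### C. Large Populations

Replace each agent by $\ell$ independent copies. In (2), all copies of an agent can use the first stage of the copy with the smallest $\|X_i\|$. For both architectures, the error due to privacy thus becomes $\ell\,\Delta(\kappa/\sqrt\ell)$. A growing population with fixed types therefore corresponds to $\kappa\to0$. In this limit the constant improves.

**Proposition 1.** *Let $r=1$ and $m_i\le m$, with arbitrary $p_i$. Suppose that $\mu=\max_i\rho_i|K_i|$ is not identically zero on the circle, and write $\|\mu\|^2=\int\mu^2$. Then $\Delta_{\rm dy}(\kappa)\le\kappa^2\|\mu\|^2$ for all $\kappa>0$, and*

$$\limsup_{\kappa\to0}\frac{\Delta_{\rm st}(\kappa)}{\Delta_{\rm dy}(\kappa)}\le m(1+\ln p).$$

*Proof.* By the Weierstrass and Fejér–Riesz theorems, there are real polynomials $f$ with no zeros in the closed disk, with $|f|\ge\mu$ on the circle and $\|f\|$ arbitrarily close to $\|\mu\|$. Taking $F=f$ and $G_i=K_i/f$ proves the first claim.

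The function $\Phi=\rho_i\bar K_i/f$ is a symbol of order $m$, with $\chi=\lambda^{m_i}\bar d_i$. It satisfies $\rho_i\langle K_i,e\rangle=\int\Phi\,(fe)^T$. By Lemma 2, inequality (8) holds with $X_i=0$ and $\langle\mathcal Te,e\rangle=m\|fe\|_A^2$. The construction following (8) then gives $\Delta_{\rm st}(\kappa)\le\kappa^2m(1+\ln p)\|\mu\|^2$.

Finally, let $c=\max_i\rho_i\|\Psi_i\|_\infty$. Any feasible point of (2) satisfies $\rho_i|K_i|\le|F|+c|X_i|$ on the circle. Hence $\|\mu\|\le\|F\|+c(\sum_i\|X_i\|^2)^{1/2}$. The Cauchy–Schwarz inequality gives $\Delta_{\rm dy}(\kappa)\ge\kappa^2\|\mu\|^2/(1+c^2\kappa^2)$, which completes the proof. ∎

### D. Populations with a Logarithmic Loss

We construct filters whose gain is at most $1+o(1)$ and whose phases turn rapidly in narrow bands. The locations and widths of these bands vary across the population. In this subsection, asymptotic notation refers to $n\to\infty$ with the order fixed.

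**Lemma 6.** *Fix an integer $\sigma\ge1$. For all large $n$, there are filters $S_1,\ldots,S_n$, each of the form*

$$S=1-\sum_{j=1}^\sigma\sum_\pm\frac{1-a^2}{1-ae^{\pm\mathrm i\theta_j}\lambda},\qquad0<a<1,\quad\sin\theta_j\ne0,\tag{9}$$

*such that $\max_i\|S_i\|_\infty\le1+o(1)$ and the following holds. For every $\rho>0$, every row $F\in\mathcal H^2$ and all constant vectors $D_i$ with $|D_i|\le1/\rho$,*

$$\frac{\|F\|}\rho+\Big(\sum_i\|S_i-FD_i\|^2\Big)^{1/2}\ge\sqrt{(2\sigma-o(1))\ln n},\tag{10}$$

*where the $o(1)$ term depends only on $\sigma$ and $n$.*

*Proof.* Let $J$ be the largest integer with $3J^3e^J\le n$, so that $J\sim\ln n$, and let $Q=\lceil2e^J\rceil$. Consider all triples $(\alpha,\beta,l)$ with

$$\alpha\in\tfrac{2\pi}Q\{0,\ldots,Q-1\},\qquad\beta\in\tfrac{2\pi}J\{0,\ldots,J-1\},\qquad l\in\mathbb Z\cap[J^{3/2},J^2].$$

There are $n'\le n$ of them, and $\mathbb E$ denotes the uniform average over them. Each triple defines a filter (9) through

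$$\theta_j=\alpha+j\beta,\qquad a=e^{-\tau},\qquad\tau=e^{-l/J}.$$

Call a triple *good* if the $2\sigma$ angles $\pm\theta_j$ are pairwise at least $1/J$ apart modulo $2\pi$. This property does not depend on $l$. For $j\ne j'$, the difference $(j-j')\beta$ is a multiple of $2\pi/J$, so it violates the condition for at most $\sigma$ values of $\beta$. For each $\beta$, a sum $2\alpha+(j+j')\beta$ violates it for a fraction $O(1/J)$ of the values of $\alpha$. The fraction of bad triples is therefore $O(1/J)$. Let the $S_i$ be the filters of the good triples, with repetitions added to reach $n$.

At any point of the circle, the constant $1$ and the term of (9) with the nearest pole combine to have modulus $a$. Indeed,

$$\Big|1-\frac{1-a^2}{1-au}\Big|=a\qquad\text{for }|u|=1.$$

For a good triple, each other term is $O(J\tau)=O(Je^{-\sqrt J})$. This proves the bound on $\|S_i\|_\infty$.

Let $\mathcal I$ be the set of integers $k$ with $2\sqrt J\le\ln k\le J-\sqrt J$, and let $\omega_k=\mathbb E[(1-a^2)^2a^{2k}]$. Uniformly in $k\in\mathcal I$,

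$$\omega_k=\frac{1+o(1)}{Jk^2}\cdot\frac1J\sum_l4(k\tau)^2e^{-2k\tau}=\frac{1+o(1)}{Jk^2}.$$

The second equality holds because we have a Riemann sum of step $1/J$ for $\int_{\mathbb R}4e^{2x}\exp(-2e^x)\,dx=1$, over a range extending to $\pm\sqrt J$ up to one step. It follows that $\sum_{k\in\mathcal I}\sqrt{\omega_k}\sim\sqrt J$.

For $k\in\mathcal I$, the coefficient of $\lambda^k$ in (9) is

$$S[k]=-2(1-a^2)a^k\,\mathrm{Re}\big(e^{\mathrm ik\alpha}c_k\big),\qquad c_k=\sum_{j=1}^\sigma e^{\mathrm ikj\beta}.$$

Form the matrix with entries $S[k]/\sqrt{n'}$, with rows indexed by $\mathcal I$ and columns by all triples. Since $0<k+k'<Q$ for $k,k'\in\mathcal I$, averaging over $\alpha$ shows that its rows are orthogonal, with squared norms $2\omega_k\mathbb E|c_k|^2$. Each average $\mathbb E\,e^{\mathrm ik(j-j')\beta}$ is $0$ or $1$, so $\mathbb E|c_k|^2\ge\sigma$. The nuclear norm of the matrix is thus at least $\sqrt{2\sigma}\sum_k\sqrt{\omega_k}$.

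The submatrix of bad columns has nuclear norm at most the sum of its row norms. Since $|S[k]|\le2\sigma(1-a^2)a^k$, this is $O(J^{-1/2})\sum_k\sqrt{\omega_k}$. Hence the submatrix of good columns has nuclear norm at least $(1-o(1))\sqrt{2\sigma J}$.

Split this last submatrix according to $S_i=FD_i+(S_i-FD_i)$. The first part is a product of two matrices with Frobenius norms at most $\|F\|$ and $1/\rho$. The second has nuclear norm at most the sum of its column norms, which is at most $(\sum_i\|S_i-FD_i\|^2)^{1/2}$. This proves (10). ∎

**Theorem 2.** *Fix $\kappa>0$ and $m$. In each of the following cases, for all large $n$, there is a population of $n$ agents as in Section II, with $m_i=m$, $p_i=r=1$ and a common value $\rho_i=\rho$ depending on $n$, that satisfies the stated bound.*

*(i) If $m\ge3$ is odd, the agents can be taken stable, and*

$$E_{\rm st}(\kappa)\ge(m-1-o(1))\ln n\cdot E_{\rm dy}(\kappa).$$

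*The same inequality holds between $\Delta_{\rm st}$ and $\Delta_{\rm dy}$.*

*(ii) If $m=2$, then $\Delta_{\rm st}(\kappa)\ge(\tfrac12-o(1))\ln n\cdot\Delta_{\rm dy}(\kappa)>0$.*

*Proof.* (i) Take the filters of Lemma 6 with $m=2\sigma+1$. For each filter, define an agent by

$$A=\mathrm{diag}\big(0,a\,\mathrm{Rot}(\theta_1),\ldots,a\,\mathrm{Rot}(\theta_\sigma)\big),\quad C=[1\ 0\ \cdots\ 0],\quad W=bb^T+\eta I,\quad V=\eta.$$

Here $\mathrm{Rot}(\theta)$ is a planar rotation and $\eta>0$ is chosen below. The vector $b$ consists of $1$ followed by $\sigma$ copies of $(1,0)$. The row $L$ consists of $1$ followed by $\sigma$ copies of $(-2(1-a^2),0)$. Then $C(I-\lambda A)^{-1}b=1$ and $L(I-\lambda A)^{-1}b=S$.

Split the process noise into independent parts with covariances $bb^T$ and $\eta I$. The steady-state MSE of a stable pair $(F,G)$ is then

$$\sum_i\|S_i-FG_i\|^2+\kappa^2\|F\|^2+\eta\,c(F,G),\tag{11}$$

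where $c(F,G)\ge0$ is finite and independent of $\eta$.

Choose $\rho=1/(\kappa\ln n)$. Output perturbation, with $F=\rho\max_i\|S_i\|_\infty$ and $G_i=S_i/F$, is admissible. Choose $\eta$ so that the last term of (11) for this pair is at most $\kappa^2\rho^2/n$. Then $E_{\rm dy}\le(1+o(1))\kappa^2\rho^2$. On the other hand, Lemma 1, (10), (11) and the Cauchy–Schwarz inequality give

$$E_{\rm st}\ge\frac{\kappa^2\rho^2}{1+\kappa^2\rho^2}\,(2\sigma-o(1))\ln n.$$

This proves the bound. Subtracting $E_0$ from both errors preserves an inequality $E_{\rm st}\ge\gamma E_{\rm dy}$ with $\gamma\ge1$.

(ii) Take $\sigma=1$. For each filter, write $\theta=\theta_1$ and $c=(a+1/a)\cos\theta$, and define the observable agent

$$A=\begin{bmatrix}c&1\\-1&0\end{bmatrix},\quad C=[1\ \ 0],\quad V=a^2,\quad W=\tfrac12(1-a^2)^2\sin^2\theta\;I.$$

Let $d_A=\det(I-\lambda A)=1-c\lambda+\lambda^2$. From (1), $\Psi=\Xi^{-1/2}d_A/d$. The innovations factorization $|\Psi|^{-2}=V+|C(I-\lambda A)^{-1}W^{1/2}|^2$ on the circle [10] therefore gives

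$$\Xi|d|^2=a^2|d_A|^2+(1-a^2)^2\sin^2\theta=|1-2a\cos\theta\,\lambda+a^2\lambda^2|^2.$$

Both polynomials equal $1$ at the origin and have no zeros in the closed disk, so $d=1-2a\cos\theta\,\lambda+a^2\lambda^2$. Thus $\mathcal A$ has nonreal eigenvalues. Since $K^f\ne0$, the pair $(\mathcal A,K^f)$ is controllable. We can consequently choose $L$ so that $K=S-1$, which has denominator $d$ and a numerator of degree at most one.

Now $\|K_i\|_\infty\le2+o(1)$, so Proposition 1 gives $\Delta_{\rm dy}\le(4+o(1))\kappa^2\rho^2$, and its proof gives $\Delta_{\rm dy}>0$. The proof of (10) did not use the constant coefficients, so (10) also holds with $K_i$ in place of $S_i$. In (2), we have $\|K_i-FD_i\|\le\|\Psi_i\|_\infty\|X_i\|$. Therefore

$$\Delta_{\rm st}\ge\frac{\kappa^2\rho^2\,(2-o(1))\ln n}{1+\kappa^2\rho^2\max_i\|\Psi_i\|_\infty^2}.$$

Taking $\rho$ small enough completes the proof. ∎

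*Remark 2.* For even $m\ge4$, adding an unused stable state to the agents of (i) gives the factor $(m-2-o(1))\ln n$. Hence, for scalar signals and every fixed $m\ge2$, the worst-case ratio $\Delta_{\rm st}/\Delta_{\rm dy}$ lies between two positive absolute constants times $m\ln n$, for all large $n$.

*Remark 3.* For odd $m\ge3$, the constant $m$ in Proposition 1 cannot be lowered below $m-1$. In the populations of (i), we have $\sum_i\|K_i-S_i\|^2\le E_0\le\kappa^2\rho^2/n$, so $\|\mu\|\le(1+o(1))\rho$. By (2), $\Delta_{\rm st}(\kappa')/\kappa'^2$ does not decrease as $\kappa'$ decreases, while $\Delta_{\rm dy}(\kappa')/\kappa'^2\le\|\mu\|^2$. The lower bound on $\Delta_{\rm st}/\Delta_{\rm dy}$ therefore holds uniformly for $\kappa'\le\kappa$.

## IV. Static Aggregation for LQG Control

Let $A$, $B$ and $W$ be the matrices of the stacked population, as in [1]. The shared input $u_t\in\mathbb R^h$ is computed from $s_{0:t}$, and the cost is the long-run average of $\mathbb E[x_t^T\mathsf Qx_t+u_t^T\mathsf Ru_t]$, with $\mathsf Q\succeq0$ and $\mathsf R\succ0$.

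Let $\mathcal J_0$ be the optimal cost without privacy. Let $\mathcal J_{\rm dy}(\kappa)$ be the infimum of the optimal cost over admissible first stages that are regular, meaning that they keep the cascade detectable. Define $\mathcal J_{\rm st}(\kappa)$ in the same way with constant first stages.

**Proposition 2.** *In addition to the assumptions of Section II, suppose that $(A,B)$ is stabilizable and $(A,\mathsf Q^{1/2})$ is detectable. With $\Gamma=hN(1+\ln p)$ and any $\kappa>0$,*

$$\mathcal J_{\rm st}(\kappa)-\mathcal J_0\le\Gamma\big(\mathcal J_{\rm dy}(\kappa)-\mathcal J_0\big),\qquad\mathcal J_{\rm st}\big(\kappa/\sqrt\Gamma\big)\le\mathcal J_{\rm dy}(\kappa).$$

*If $m_i=p_i=1$ for all $i$, these inequalities also hold with $\Gamma=\pi h$.*

*Proof.* We follow the reduction of [1, Sec. IV]. Let $P$ be the stabilizing solution of the control Riccati equation, and let

$$L=(\mathsf R+B^TPB)^{-1/2}B^TPA,$$

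which has $h$ rows. The cascade of the agents with a regular $G$ is a stabilizable and detectable linear Gaussian system. The states of $G$ affect neither the agents' dynamics nor the stage cost. By the separation principle, the optimal cost for this $G$ is $\mathrm{Tr}(PW)+E(G)$, where $E(G)$ is the estimation error for $z=Lx$ with $u=0$. Likewise, $\mathcal J_0=\mathrm{Tr}(PW)+E_0$.

The proof of Lemma 1 shows that restricting to regular first stages changes neither $E_{\rm st}$ nor $E_{\rm dy}$. Theorem 1 with $r=h$ gives the result. ∎

## V. Conclusion

In steady state and for scalar signals, the best static aggregation matrix has an error due to privacy within a factor $(2m-1)(1+\ln n)$ of that of every two-stage Gaussian mechanism with a stable linear time-invariant first stage. For first-order agents, the factor is at most $\pi$. From order two onward, a logarithmic loss can occur.

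For odd $m\ge3$, a gap remains between the leading constants $m-1$ and $2m-1$. In the low-noise limit it narrows to $m-1$ versus $m$. We have not shown that the dependence on $r$ and $p_i$ is necessary, and our lower bounds concern filtering only. Finite horizons and nonlinear first stages are not covered by this comparison.

## References

[1] K. H. Degue and J. Le Ny, "A two-stage architecture for differentially private Kalman filtering and LQG control," arXiv:1707.08919.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. Theory of Cryptography Conference*, 2006.

[3] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Trans. Autom. Control*, vol. 59, no. 2, pp. 341–354, 2014.

[4] K. Yazdani, A. Jones, K. Leahy, and M. Hale, "Differentially private LQ control," arXiv:1807.05082.

[5] J. Le Ny, "Privacy-preserving filtering for event streams," arXiv:1407.5553.

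[6] M. Jadidi, J. Le Ny, and S. Gao, "Optimized FIR-Kalman architecture for differentially private event stream filtering," Les Cahiers du GERAD, G-2026-31, 2026.

[7] C. Li and G. Miklau, "Optimal error of query sets under the differentially-private matrix mechanism," in *Proc. International Conference on Database Theory*, 2013.

[8] V. V. Peller, *Hankel Operators and Their Applications*. Springer, 2003.

[9] A. Kulikov, "Functionals with extrema at reproducing kernels," *Geom. Funct. Anal.*, vol. 32, 2022; arXiv:2203.12349.

[10] T. Kailath, A. H. Sayed, and B. Hassibi, *Linear Estimation*. Prentice Hall, 2000.

[11] T. Carleman, "Zur Theorie der Minimalflächen," *Math. Z.*, vol. 9, pp. 154–160, 1921.
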